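# THE PRICE OF GRID EFFICIENCY IN PASSIVE GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a function on the circle with a quadratic peak, the best of $n$ equally spaced observations has, asymptotically, one sixth of the average error of the best of $n$ Monte Carlo observations. We ask what a randomized passive algorithm can guarantee for other functions if its error on a quadratic peak is within a factor $1+\varepsilon$ of the grid's. For $\varepsilon\le1/4$ and $n\ge9/\sqrt\varepsilon$, it can match Monte Carlo with order $\sqrt\varepsilon\,n$ observations on every continuous function. This order cannot be improved, even for one fixed stationary Gaussian process along a sequence of $n$. In the same range we find, up to constant factors in the exponent, the minimax probability of missing a level set of measure $u/n\le1/8$. For fixed $u$, as $\varepsilon\to0$ with $n\ge\varepsilon^{-2}$, the best guaranteed probability of finding such a set is asymptotic to $2\sqrt{u/3}\,\varepsilon^{1/4}$.

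## 1 INTRODUCTION

A passive algorithm selects all its observation sites in advance and reports the largest value seen. Calvin (1994) compared the uniform grid with independent uniform sites, and found that the grid gains a factor of 6 on locally quadratic functions. He also showed by an example that the grid can resonate with the function. The random algorithm has no such weakness, since its error depends only on the measures of the level sets.

One may hope that a slight randomization of the grid would keep the factor of 6 and acquire the reliability of the random algorithm. We prove that no passive algorithm does both, and we determine the rate at which one is exchanged for the other. In particular, there is a single stationary Gaussian process, with continuously differentiable paths, on which every sequence of algorithms attaining the factor of 6 loses to the random algorithm by an unbounded factor.

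The closest positive result is due to Ermakov, Zhigljavsky and Kondratovich: stratified sampling is never stochastically worse than independent sampling for estimating a maximum (see Theorem 3.1 of Goldstein et al. 2011). With one site in each of $n$ equal arcs, it gains a factor of 4 on a quadratic peak. In the other direction, Bousquet et al. (2017) observed that a randomly shifted point set can lose to independent sampling on a function built for the purpose.

Compromises between regular and random sampling have been proposed for estimating means (Breidt 1995, Wilhelm et al. 2017) and for controlling aliasing in images (Heck et al. 2013). Randomizing the spacing of a lattice is a known device in numerical integration, going back to Bakhvalov (see Kritzer et al. 2019). We know of no earlier bounds on the optimal compromise for optimization.

Section 2 sets up the problem and proves the inequality behind most of our lower bounds. Section 3 finds the best guarantees for arbitrary continuous functions, and Section 4 constructs the Gaussian process.

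## 2 BACKGROUND

Let $f$ be continuous on $\mathbb R/\mathbb Z$ with maximum $f^*$. Write $\lambda$ for Lebesgue measure and $\|t\|$ for the distance from $t$ to the nearest integer. An *algorithm* is a random collection $T$ of $n$ sites, independent of $f$. Set

$$\Delta_n(f)=f^*-\max_{t\in T}f(t),\qquad G(y)=\lambda\{t:f^*-f(t)\le y\}.$$

We always take the law of $T$ to be rotation invariant. This loses nothing, because rotating $T$ uniformly does not change its error distribution under a stationary probability on functions. The error of the random algorithm with $m$ independent uniform sites is $\Delta_m^R$. The letters $c,C$ denote positive absolute constants.

It is convenient to enlarge the circle to $\mathbb R/n\mathbb Z$, where we write $|A|$ for length. Let $t_1,\dots,t_n$ be the sites in cyclic order on this circle, and let $g_i$ be the gap from $t_i$ to $t_{i+1}$. Put $s=g_I-1$ for a uniformly chosen index $I$, so that $s\ge-1$ and $Es=0$. The *excess* of the algorithm is

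$$e(T)=E(1+s)^3-1=E(3s^2+s^3)\ge2Es^2. \tag{1}$$

For the peak $f(t)=-\|t\|^2$, integration over each gap gives

$$E\Delta_n(f)=\frac{1+e(T)}{12n^2}. \tag{2}$$

The grid has excess 0. For the random algorithm $1+e(T)=6n^2/((n+1)(n+2))$, which gives the factor of 6. The algorithms we construct have all $g_i\le2$. Their error is therefore $1+e(T)+o(1)$ times the grid's on every function that has a unique maximizer and is locally quadratic there.

The event $\Delta_n(f)>y$ occurs when $T$ misses a closed set of length $u=nG(y)$. Conversely, every nonempty closed set is the set of maximizers of some continuous function. The best bound on $P(\Delta_n(f)>y)$ that can be guaranteed at excess $\varepsilon$ is thus

$$Q_n(u,\varepsilon)=\inf_{e(T)\le\varepsilon}\ \sup_{|A|=u}P(T\cap A=\emptyset), \tag{3}$$

where $A$ is closed. This is nonincreasing in $u$. For comparison, the random algorithm guarantees $(1-u/n)^n\le e^{-u}$. Throughout the paper,

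$$\sigma=\sqrt\varepsilon .$$

**Lemma 1** *Let $h_0,\dots,h_K\in[0,1]$ with $K<n$, and let $A=\bigcup_{k=0}^K[k-h_k/2,\,k+h_k/2]$. For every algorithm,*

$$P(T\cap A\ne\emptyset)\le\frac{h_0+h_K}2+\sum_{k=0}^{K-1}E\max\left(|s|,\frac{|h_{k+1}-h_k|}2\right). \tag{4}$$

Proof: By rotation invariance the probability equals $E|T-A|/n$. The set $T-A$ is the union of the arcs $J_{r,k}$ with center $t_{r+k}-k$ and length $h_k$, where $r$ runs modulo $n$. The centers of $J_{r,k}$ and $J_{r,k+1}$ differ by $x=g_{r+k}-1$. With $d=(h_{k+1}-h_k)/2$,

$$|J_{r,k+1}\setminus J_{r,k}|\le(d+x)_++(d-x)_+=d+\max(|x|,|d|).$$

Sum over $k$, add $|J_{r,0}|=h_0$, and average over $r$. □

A *comb* with $K$ teeth of width $h$ is a union of $K$ closed arcs of length $h$ whose successive centers are one unit apart. By (1) and (4), an algorithm of excess at most $\varepsilon$ hits a comb with probability at most

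$$h+(K-1)\sigma. \tag{5}$$

Combs occur as level sets even when the maximizer is unique and $G$ is an exact power.

**Example 1** Fix $\alpha>0$, and let the sequence $K_j$ take every positive integer value infinitely often. On the unit circle let $A_j$ have $K_j$ teeth of width $1/(4n_j)$, spaced $1/n_j$ apart. Choose $n_j$ so large that $A_j$ can be placed in the interior of a tooth of $A_{j-1}$.

Take a continuous $q\ge0$ with $\{q\le1/j\}=A_j$ that is piecewise linear with nonzero slopes away from the common point of the $A_j$. Then

$$f(t)=-\lambda\{x:q(x)\le q(t)\}^{1/\alpha}$$

is continuous, has a unique maximizer, and satisfies $G(y)=y^\alpha$ for $y\le1$. Each $A_j$ is one of its level sets.

Suppose $n=n_j$ and $K_j=\lceil1/(4\sigma)\rceil$. By (5), every algorithm of excess at most $\varepsilon$ has $E\Delta_n(f)\ge\frac12(16\sigma n)^{-1/\alpha}$. Since $E\Delta_n^R(f)\sim\Gamma(1+1/\alpha)n^{-1/\alpha}$, it loses a factor of order at least $\varepsilon^{-1/(2\alpha)}$. □

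The proof of Theorem 1 in Calvin (1994) takes the level sets near the maximum to be intervals. Example 1 shows that this is a separate hypothesis, which cannot simply be dropped: the grid of $n_j$ sites hits $A_j$ with probability $1/4$, however large $K_j$ is.

## 3 GUARANTEES FOR CONTINUOUS FUNCTIONS

### 3.1 Anchored Grid Algorithm

Our first algorithm bends the grid so that it passes through a stratified sample. Let $L$ be a positive integer and $n\ge3L$. Cut $\mathbb R/n\mathbb Z$ at integers into $m\ge3$ blocks with lengths $L_j\in[L/2,L]$.

Independently in each block choose a uniform *anchor* $k_j+U_j$, with $k_j$ an integer and $U_j\in[0,1)$. Divide the segment from anchor $j$ to anchor $j+1$ into $N_j$ equal gaps, where $N_j=k_{j+1}-k_j$ modulo $n$. Finally, rotate the resulting $n$ sites uniformly.

**Theorem 1** *The anchored grid has excess at most $4/L^2$. For every closed $A$ with $|A|=u$,*

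$$P(T\cap A=\emptyset)\le(1-u/n)^{n/L}, \tag{6}$$

$$P(T\cap A\ne\emptyset)\ge\frac{u}{1+4u+10\sqrt{Lu}}. \tag{7}$$

*In particular, for every continuous $f$ its error is stochastically no larger than $\Delta^R_{\lfloor n/L\rfloor}(f)$.*

Proof: The $U_j$ are independent uniform variables, independent of the $k_j$. The gaps in segment $j$ equal $1+(U_{j+1}-U_j)/N_j$. Since $U_{j+1}-U_j$ is symmetric with variance $1/6$,

$$e(T)=\frac1n\sum_jE\frac1{2N_j}. \tag{8}$$

We have $1\le N_j<L_j+L_{j+1}$ and $P(N_j=r)\le r/(L_jL_{j+1})$, so $E(1/N_j)\le4/L$. As $m\le2n/L$, the excess is at most $4/L^2$.

Condition on the rotation, and let $p_j$ be the fraction of block $j$ outside $A$. By the arithmetic-geometric mean inequality, the anchors all miss $A$ with probability

$$\prod_jp_j\le\Big(\prod_jp_j^{L_j/n}\Big)^{n/L}\le(1-u/n)^{n/L}.$$

This is the usual argument for stratified sampling, and it proves (6).

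For (7) we use the remaining sites as well. Before rotation, $t_i=i+\sum_j\omega_j(i)U_j$, where $\omega_j(i)$ are the linear interpolation weights for the knots $k_j$. If $i$ and $i'$ are at cyclic distance $d\ge1$, then

$$\max_j|\omega_j(i)-\omega_j(i')|\ge\min\left(\frac d{4L},\frac12\right).$$

Indeed, within one segment a weight changes by at least $d/(2L)$. For adjacent segments, the changes in the weights of the two outer knots sum to at least $d/(2L)$. Otherwise the two weight vectors have disjoint supports. It follows that $t_{i'}-t_i$ has density at most $2+4L/d$, supported within distance 1 of $i'-i$.

Let $Z$ count the sites in $A$. Then $EZ=u$ and

$$EZ(Z-1)=\frac1n\sum_i\int_A\sum_{i'\ne i}P(x+t_{i'}-t_i\in A)\,dx.$$

In the inner sum, the terms with $d\le\sqrt{Lu}$ contribute at most $2\sqrt{Lu}$. Almost every point lies in at most two of the supports, so the other terms contribute at most $2u(2+4L/\sqrt{Lu})$. Hence $EZ^2\le u(1+4u+10\sqrt{Lu})$. Now (7) follows from $P(Z>0)\ge(EZ)^2/EZ^2$. □

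Taking $L=\lceil2/\sigma\rceil$ shows that the order of the loss in Example 1 is exact. In fact this algorithm is optimal, up to constants in the exponent, for all level sets of measure at most $1/8$ simultaneously.

**Theorem 2** *Let $0<\varepsilon\le1/4$, $n\ge9/\sigma$ and $0<u\le n/8$. Then*

$$e^{-C\Phi}\le Q_n(u,\varepsilon)\le e^{-c\Phi},\qquad
\Phi=\begin{cases}u & u\le\sigma,\\ \sqrt{u\sigma} & \sigma\le u\le1/\sigma,\\ u\sigma & u\ge1/\sigma.\end{cases} \tag{9}$$

*The anchored grid with $L=\lceil2/\sigma\rceil$ attains the upper bound for all these $u$.*

Proof: We have $L\le3/\sigma$ and $4/L^2\le\varepsilon$. The upper bound follows from (7) when $u\le1/\sigma$, and from (6) otherwise.

For the lower bound, fix any algorithm of excess at most $\varepsilon$. If $u\le\sigma$, then $u\le1/2$, and every set of length $u$ is missed with probability at least $1-u\ge e^{-2u}$.

If $\sigma<u\le1/(16\sigma)$, take a comb with $K=\lceil\sqrt{u/\sigma}\rceil$ teeth of width $u/K$. By (5) it is hit with probability at most $2\sqrt{u\sigma}\le1/2$. It is therefore missed with probability at least $e^{-4\sqrt{u\sigma}}$.

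In the remaining case $u>\sigma$ and $u\sigma>1/16$, so $\Phi$ is comparable to $u\sigma$. A comb with $K=\lceil1/(4\sigma)\rceil$ teeth of width $1/4$ is missed with probability at least $1/2$. Put $r=\lceil4u/K\rceil$, so that $r\le32u\sigma$ and $rK\le n$. The translates of the comb by $jK+i/4$, for $0\le j<r$ and $0\le i<4$, have disjoint interiors.

On average at least $2r$ of these $4r$ translates are missed. Hence at least $r$ are missed with probability at least $1/3$. There are fewer than $16^r$ families of $r$ translates, so some fixed family is missed with probability at least $16^{-r}/3$. Its union has length $rK/4\ge u$. □

### 3.2 Stretched Grid Algorithm

Fixed $u$ corresponds to errors of the size that the random algorithm typically makes. In this case we can find the exact constant. The extremal algorithm stretches half of the grid and compresses the other half.

Let $0<w\le1/2$. Take independent variables $S$, uniform on $[-w/2,w/2]$, and $V$, uniform on $[0,1/2]$. With $N=\lfloor n/2\rfloor$, the *stretched grid* is a uniform rotation of the two progressions

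$$i(1+S),\quad 0\le i<N,\qquad\quad N(1+S)+V+i(1-S),\quad 0\le i<n-N.$$

All but two of its gaps equal $1\pm S$, and those two lie in $[1/4,7/4]$. Its excess is therefore at most $w^2/4+14/n$.

We will regard a progression as a line in the plane, with slope $S$. Two classical facts are needed.

* The rearrangement inequality of Brascamp et al. (1974): for finitely many linear forms $\pi_i$ on $\mathbb R^2$ and sets $H_i\subset\mathbb R$ of finite measure, the area of $\bigcap_i\pi_i^{-1}H_i$ does not decrease when each $H_i$ is replaced by the centered interval of the same length.
* Minkowski's inequality (Schneider 2014): for compact convex $D,W\subset\mathbb R^2$, the coefficient of $\tau$ in $\operatorname{area}(D+\tau W)$ is at least $2\sqrt{\operatorname{area}(D)\operatorname{area}(W)}$. This coefficient is additive in $W$.

Write $\pi_z(x,y)=y-zx$.

**Lemma 2** *Let $\Omega\subset\mathbb R^2$ have area $v\in(0,\infty)$, and let $H_z\subset\mathbb R$ be a measurable family of sets of finite measure. Suppose that $\Omega\setminus\pi_S^{-1}H_S$ has expected area at most $\eta v$. Then for every integer $r\ge2$,*

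$$E|H_S|\ge(1-\eta r)\sqrt{1-r^{-2}}\,\sqrt{2vw/3}. \tag{10}$$

Proof: Let $z_0$ be uniform on $[-w/2,-w/2+w/r]$, and put $z_i=z_0+iw/r$ for $0\le i<r$. Let $v'$ be the area of $\Omega\cap\bigcap_i\pi_{z_i}^{-1}H_{z_i}$. Then $v'\le v$ and $Ev'\ge(1-\eta r)v$. By rearrangement, the convex set

$$D=\{p:|\pi_{z_i}p|\le|H_{z_i}|/2\text{ for all }i\}$$

has area at least $v'$.

Let $W$ be the sum of the segments from $0$ to $(1,z_i)/r$. Its area is $r^{-2}\sum_{i<j}(z_j-z_i)=w(1-r^{-2})/6$. The coefficient in Minkowski's inequality is $r^{-1}\sum_i|\pi_{z_i}D|$. Therefore

$$\frac1r\sum_i|H_{z_i}|\ge\sqrt{\tfrac23w(1-r^{-2})\,v'}\ge\sqrt{\tfrac23w(1-r^{-2})}\;\frac{v'}{\sqrt v}.$$

Taking expectations gives (10). □

The next lemma passes from lines to progressions.

**Lemma 3** *Fix $u>0$ and put $\Lambda=w^{-3/8}$. Let $A_0,\dots,A_{\ell-1}\subset\mathbb R$ be bounded measurable sets of total length $v\le u$, and let $Z(\theta)=\sum_k\mathbf 1_{A_k}(\theta+kS)$. As $w\to0$, uniformly in $\ell$ and in the sets,*

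$$E\int_{\mathbb R}\min(Z(\theta)/\Lambda,1)\,d\theta\ge(1-o(1))\,v\sqrt{\frac{2w}{3u}}. \tag{11}$$

Proof: We may assume $v>0$. Let $\mu$ be the product of the law of $S$ and Lebesgue measure in $\theta$. Put $\Omega=\bigcup_k[k,k+1)\times A_k$ and

$$X(\theta)=\int\mathbf 1_\Omega(x,\theta+xS)\,dx=\int_0^1Z(\theta+\tau S)\,d\tau.$$

Both $X$ and $Z$ have $\mu$-integral $v$. We first show that

$$\int(Z-X)^2\,d\mu\le11v. \tag{12}$$

Let $\phi_k$ be the Fourier transform of $\mathbf 1_{A_k}$. Then $\hat Z(\xi)=\sum_k\phi_k(\xi)e^{2\pi i\xi kS}$ has period $1/|\xi|$ as a function of $S$. Covering the range of $S$ by whole periods gives

$$E|\hat Z(\xi)|^2\le\Big(1+\frac1{w|\xi|}\Big)\sum_k|\phi_k(\xi)|^2.$$

Also $|\hat Z-\hat X|\le\min(2,\pi w|\xi|)\,|\hat Z|$. Since $\min(4,\pi^2x^2)(1+1/x)\le4+2\pi$ for $x>0$, Plancherel's theorem yields (12).

Fix $r\ge2$ and $0<\eta<1/(2r)$, and let $B=\{Z\ge3\Lambda\}$. If $\int_{B^c}Z\,d\mu\ge\eta v$, the left side of (11) is at least $\eta v/(3\Lambda)$. This suffices, because $\sqrt w=o(1/\Lambda)$.

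Otherwise we use $\mu(B)\le v/\Lambda$ and the pointwise inequality

$$X\,\mathbf 1\{X\ge2\Lambda\}\ge(Z-3|Z-X|)\,\mathbf 1_B.$$

By (12) and the Cauchy-Schwarz inequality, for small $w$,

$$\int_{X\ge2\Lambda}X\,d\mu\ge(1-\eta)v-3v\sqrt{11/\Lambda}\ge(1-2\eta)v.$$

The integral on the left is the expected area of $\Omega\cap\pi_S^{-1}H_S$, where $H_S=\{\theta:X(\theta)\ge2\Lambda\}$. Lemma 2 and the bound $\sqrt v\ge v/\sqrt u$ give

$$\mu(X\ge2\Lambda)\ge(1-2\eta r)\sqrt{1-r^{-2}}\;v\sqrt{\frac{2w}{3u}}.$$

By (12), $\mu(X\ge2\Lambda,\ Z<\Lambda)\le11v/\Lambda^2=o(\sqrt w)\,v$. The left side of (11) is at least $\mu(Z\ge\Lambda)$, so it remains to take $r$ large and then $\eta$ small. □

**Theorem 3** *Fix $u>0$. As $\varepsilon\to0$, uniformly in $n\ge\varepsilon^{-2}$,*

$$1-Q_n(u,\varepsilon)\sim2\sqrt{u/3}\;\varepsilon^{1/4}. \tag{13}$$

*The stretched grid with $w=2\sigma(1-\sigma)$ attains this value asymptotically.*

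Proof: We first exhibit a set that is hard to hit for every algorithm of excess at most $\varepsilon$. In Lemma 1 take

$$K=\Big\lceil\sqrt{3u/\sigma+1}\,\Big\rceil,\qquad h_k=\frac{2\sigma k(K-k)}K.$$

For small $\sigma$ all $h_k\le1$, and $|A|=\sigma(K^2-1)/3\ge u$. The numbers $(h_{k+1}-h_k)/2$ are the midpoints of $K$ equal parts of $[-\sigma,\sigma]$. The midpoint rule underestimates the integral of a convex function, so (4) gives

$$P(T\cap A\ne\emptyset)\le K\,E\psi(s),\qquad\psi(s)=\frac1\sigma\int_0^\sigma\max(|s|,x)\,dx.$$

We have $\psi(s)\le(\sigma^2+s^2)/(2\sigma)$ for all $s$, and $\psi(s)=|s|$ for $|s|\ge\sigma$. It follows that

$$\psi(s)\le\frac\sigma2+\frac{3s^2+s^3}{6\sigma(1-\sigma)},\qquad s\ge-1.$$

Indeed, for $s\ge-3\sigma$ we have $3s^2+s^3\ge3s^2(1-\sigma)$. For $s<-3\sigma$ the right side is at least $s^2/(3\sigma)\ge|s|$. By (1), the hitting probability is at most

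$$(1+o(1))\,\frac{2\sigma K}3=(1+o(1))\,2\sqrt{u\sigma/3}.$$

Now consider the stretched grid. For small $\sigma$ its excess is at most $\sigma^2(1-\sigma)^2+14\sigma^4\le\varepsilon$. Let $A$ be any closed set of length $u$. We cut $A$ into separated pieces and apply Lemma 3 to each.

Put $\ell=\lceil w^{-9/10}\rceil$ and $b=\lceil w^{-4/5}\rceil$. Take the windows $[x_j,x_j+\ell)$, where $x_j=j(\ell+b)$ and $0\le j<\lfloor n/(\ell+b)\rfloor$. Delete from them all points within $\ell w$ of an integer. What remains is a fraction $1-o(1)$ of the circle.

By rotation invariance we may translate $A$. Averaging over translations, we can arrange that its intersections $A^{(j)}$ with the reduced windows have lengths $v_j$ with $\sum_jv_j\ge(1-o(1))u$. Let $Z_j$ count the sites in $A^{(j)}$, and put $Y_j=\min(Z_j/\Lambda,1)$. Then

$$P(T\cap A\ne\emptyset)\ge E\Big[1-\prod_j(1-Y_j)\Big]\ge\sum_jEY_j-\Lambda^{-2}\sum_{j<j'}EZ_jZ_{j'}. \tag{14}$$

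To estimate $EY_j$, write $A^{(j)}=\bigcup_{k<\ell}(x_j+k+A_k)$ with $A_k\subset[\ell w,1-\ell w]$. The function $Z(\theta)$ of Lemma 3 vanishes outside $J=[\ell w/2,\,1-\ell w/2]$.

At least $n-2\ell$ sites are followed by $\ell-1$ further sites of their own progression. Any two of these are more than $|J|$ apart, so at most one lies in $x_j+J$. When one lies at $x_j+\theta$, we have $Z_j\ge Z(\theta)$, computed with slope $S$ or $-S$. Each site is uniform given $S$, and $S$ is symmetric. Lemma 3 therefore gives

$$EY_j\ge\frac{n-2\ell}n\,(1-o(1))\,v_j\sqrt{\frac{2w}{3u}}.$$

Thus the first sum in (14) is at least $(1-o(1))\sqrt{2uw/3}$.

For the second sum, fix a site $t_i$. We bound the sum over $i'\ne i$ of the densities of $t_{i'}-t_i$ at a point of the circle whose distance from 0 is at least $b$. Such a point has two representatives $z\in(-n,n)$, each with $|z|\ge b$.

Within the progression of $t_i$, the differences are $d(1\pm S)$ with $d$ an integer. At most $1+2w|z|$ of these have positive density at $z$, and each such density is at most $2/(w|z|)$. For the other progression, condition on $S$. The differences are then uniform on disjoint arcs of length $1/2$, so they contribute at most 2.

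The total is at most $C/(wb)$. Hence $EZ_jZ_{j'}\le Cv_jv_{j'}/(wb)$, and the last term of (14) is $O(w^{11/20})=o(\sqrt w)$. Since $\sqrt{2uw/3}\sim2\sqrt{u\sigma/3}$, the proof is complete. □

### 3.3 Algorithms That Never Lose

The anchored grid with $L=1$ is ordinary stratified sampling. It never loses to the random algorithm, and by (8) its excess is $1/2$, so it gains a factor of 4 asymptotically. The following bound limits any improvement.

**Theorem 4** *Let $n\ge2$, and suppose that $E\Delta_n(f)\le E\Delta_n^R(f)$ for every continuous $f$. Then $e(T)>0.16$. Consequently the gain over the random algorithm on the peak in (2) is less than $5.2$.*

Proof: Apply the hypothesis to $f=\min(1,k\operatorname{dist}(\cdot,B))$ and let $k\to\infty$. This gives $P(T\subset B)\le(|B|/n)^n$ for every closed $B\subset\mathbb R/n\mathbb Z$.

Take for $B$ a union of $n$ arcs of length $\delta$. Under any labelling, the vector of sites falls in a given cube of side $\delta$ with probability at most $\delta^n$. It therefore has density at most 1, and the sites are almost surely distinct. If we label them cyclically from a uniformly chosen site, the density is at most $1/n$.

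The change of variables to $(t_1,g_1,\dots,g_{n-1})$ has unit Jacobian. Subadditivity of the differential entropy $\mathcal H$ gives

$$\log n\le\mathcal H(t_1,g_1,\dots,g_{n-1})\le\log n+(n-1)\mathcal H(s),$$

so $\mathcal H(s)\ge0$.

Put $\varphi(s)=s\sqrt{1+s/3}$, so that $E\varphi(s)^2=e(T)/3$. The function

$$\log\varphi'(s)=\log(1+s/2)-\tfrac12\log(1+s/3)$$

has second derivative at least $-1$ for $s\ge-1$, and is thus at least $s/3-s^2/2$. By (1) and the Gaussian bound on entropy,

$$\tfrac12\log\big(2\pi\mathrm e\cdot e(T)/3\big)\ge\mathcal H(\varphi(s))=\mathcal H(s)+E\log\varphi'(s)\ge-e(T)/4.$$

Hence $e(T)\exp(e(T)/2)\ge3/(2\pi\mathrm e)>0.175$, which forces $e(T)>0.16$. □

## 4 A PROBABILITY ON NEARLY SMOOTH FUNCTIONS

We now show that the loss of a factor $\sqrt\varepsilon$ in observations also occurs on average under one fixed Gaussian probability. Combs arise naturally here, as the level sets of a quadratic peak to which a small fast cosine has been added. In this section the circle has length 1.

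**Theorem 5** *There is a stationary Gaussian process $f$ on the circle, whose derivative is almost surely Hölder continuous of every order below 1, with the following property. For each $0<\varepsilon\le2^{-14}$ there are infinitely many $n$ such that every algorithm with $n$ sites and excess at most $\varepsilon$ satisfies*

$$E\Delta_n(f)\ge\frac{c\,m}{\sqrt\varepsilon\,n}\,E\Delta_m^R(f),\qquad5\sqrt\varepsilon\,n\le m\le n. \tag{15}$$

Proof: Let $K_0,K_1,\dots$ be integers at least 32, with each such integer occurring infinitely often. Put $b_0=n_0=1$, $b_j=K_j^2b_{j-1}$ and $a_j=b_j/n_j^2$, where the integers $n_j$ are chosen inductively below. Define

$$f(t)=\sum_{j\ge0}a_jR_j\cos2\pi n_j(t-\theta_j). \tag{16}$$

The $\theta_j$ are uniform, the $R_j$ have the Rayleigh density $xe^{-x^2/2}$, and all are independent. Each term is then a stationary Gaussian process.

Let $F_j$ be the sum through index $j$, and let $B_j=\sum_{i\le j}b_iR_i$. Then $|F_j''|\le4\pi^2B_j$ and $EB_j\le2b_j$. A continuous Gaussian process on a compact metric space, whose increments between distinct points all have positive variance, almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). Since $n_0=1$, this applies to $F_j$. Call its maximizer $x_j$.

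For $j\ge1$ put $M_j=F_{j-1}^*+a_jR_j$, so that

$$M_j-F_j(t)=\big[F_{j-1}^*-F_{j-1}(t)\big]+a_jR_j\big[1-\cos2\pi n_j(t-\theta_j)\big]. \tag{17}$$

The first bracket is at most $2\pi^2B_{j-1}\|t-x_{j-1}\|^2$. The cosine has a crest within $1/(2n_j)$ of $x_{j-1}$, and evaluating there gives

$$0\le M_j-F_j^*\le\frac{\pi^2B_{j-1}}{2n_j^2}. \tag{18}$$

*Choice of frequencies.* The event $\{R_j\ge1,\ B_{j-1}\le b_j/8\}$ has probability at least $e^{-1/2}-16/K_j^2>1/2$. On this event, (17) and (18) give $R_j\cos2\pi n_j(x_j-\theta_j)\ge1-\pi^2/16$. Hence

$$F_j''(x_j)\le-4\pi^2b_j\left(1-\frac{\pi^2}{16}-\frac18\right)<-8b_j.$$

For $j=0$ the last bound holds whenever $R_0\ge1$. By uniqueness of the maximizer, there is a nonrandom $y_j>0$ such that, with probability at least $1/2$,

$$F_j^*-F_j(t)\ge4b_j\|t-x_j\|^2\quad\text{whenever}\quad F_j^*-F_j(t)\le y_j. \tag{19}$$

Choose $n_{j+1}\ge b_{j+1}^{\,j+1}$ so large that $a_{j+1}\le\min\big(y_j,\ a_j/(4K_j^2)\big)$. Then $\sum_ja_jn_j^\gamma<\infty$ for every $\gamma<2$, which gives the stated smoothness. Moreover $E\sup|f-F_j|\le a_j/(2K_j^2)$. Replacing $f$ by $F_j$ thus changes any expected error by at most $a_j/K_j^2$.

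Now put $K=\lfloor1/(4\sigma)\rfloor$, so that $K\ge32$ and $K\ge1/(5\sigma)$. Take any of the infinitely many $j\ge1$ with $K_j=K$. Write $n=n_j$ and $a=a_j=K^2b_{j-1}/n^2$.

*The error at small excess.* With probability at least $0.3$, both $R_j\ge1$ and (19) holds at index $j-1$. On this event, suppose that $M_j-F_j(t)\le a/4$. By (17), $t$ is within $K/(4n)$ of $x_{j-1}$ and within $1/(8n)$ of a crest.

On the enlarged circle, all such $t$ lie in a comb with $K$ teeth of width $1/4$. Given $f$, the algorithm misses this comb with probability at least $1/2$, by (5). Together with (18), this yields

$$E\Delta_n(f)\ge a\left(\frac{0.3}8-\frac{\pi^2+1}{K^2}\right)\ge\frac a{40}. \tag{20}$$

*The error of the random algorithm.* Put

$$\rho(t)=\max\big(n\|t-x_{j-1}\|/K,\ \|n(t-\theta_j)\|\big).$$

Then $\rho\le n/(2K)$, and (17) gives

$$F_j^*-F_j(t)\le2\pi^2a\,(B_{j-1}/b_{j-1}+R_j)\,\rho(t)^2.$$

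For $1/K\le z\le n/(2K)$, the arc $\|t-x_{j-1}\|\le zK/n$ contains at least $zK$ whole periods of the cosine. Hence $\lambda\{\rho\le z\}\ge(K/n)\min(z^2,z)$.

Let $\nu=mK/n$, which lies in $[1,K]$. Given all the $R_i$ and $\theta_i$, the minimum of $\rho^2$ over $m$ independent uniform sites has mean at most

$$\frac1{K^2}+\int_0^\infty2z\big(e^{-\nu z^2}+e^{-\nu z}\big)\,dz=\frac1{K^2}+\frac1\nu+\frac2{\nu^2}\le\frac4\nu.$$

Since $E(B_{j-1}/b_{j-1}+R_j)\le4$,

$$E\Delta_m^R(f)\le\frac{32\pi^2a}\nu+\frac a{K^2}\le\frac{320\,a\,n}{mK}. \tag{21}$$

Combining (20), (21) and $K\ge1/(5\sigma)$ proves (15). □

Take $m=n$ in (15). Every sequence of algorithms whose gain on the quadratic peak tends to 6 has excess tending to 0, and therefore

$$\limsup_{n\to\infty}\frac{E\Delta_n(f)}{E\Delta_n^R(f)}=\infty.$$

Taking instead $m=\lceil C\sqrt\varepsilon\,n\rceil$, with $C$ large and $\varepsilon$ small, shows that this many random observations beat every algorithm of excess at most $\varepsilon$ at these values of $n$. By Theorem 1, $\lfloor\sqrt\varepsilon\,n/3\rfloor$ random observations never beat the anchored grid.

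## 5 CONCLUSIONS

The factor of 6 cannot be combined with the reliability of the random algorithm. At excess $\varepsilon$, the fraction of the observations that can be guaranteed to work as well as random ones is of order $\sqrt\varepsilon$. The best guaranteed chance of reaching a level set of measure $u/n$, for fixed $u$, is of order $\varepsilon^{1/4}$, with the constant given by (13). Both are much larger than the order $\varepsilon$ obtained by simply setting aside some observations for random search.

Two questions remain open here. The best asymptotic gain for an algorithm that never loses lies between 4 and 5.2, and we have not determined it. For Gaussian processes, Theorem 5 is sharp in the number of observations, but we have not proved a matching upper bound of order $\varepsilon^{-1/2}$ on the ratio of errors.

## REFERENCES

Bousquet, O., S. Gelly, K. Kurach, O. Teytaud and D. Vincent, 2017. Critical hyper-parameters: no random, no cry. arXiv:1706.03200.

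Brascamp, H. J., E. H. Lieb and J. M. Luttinger, 1974. A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis* 17, 227–237.

Breidt, F. J. 1995. Markov chain designs for one-per-stratum sampling. *Survey Methodology* 21, 63–70.

Calvin, J. M. 1994. Average performance of Monte Carlo and quasi-Monte Carlo methods for global optimization. In *Proceedings of the 1994 Winter Simulation Conference*, ed. J. D. Tew, S. Manivannan, D. A. Sadowski and A. F. Seila.

Goldstein, L., Y. Rinott and M. Scarsini, 2011. Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. *Bernoulli* 17, 592–608.

Heck, D., T. Schlömer and O. Deussen, 2013. Blue noise sampling with controlled aliasing. *ACM Transactions on Graphics* 32(3).

Kim, J., and D. Pollard, 1990. Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Kritzer, P., F. Y. Kuo, D. Nuyens and M. Ullrich, 2019. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *Journal of Approximation Theory* 240, 96–113.

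Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, Cambridge.

Wilhelm, M., Y. Tillé and L. Qualité, 2017. Quasi-systematic sampling from a continuous population. *Computational Statistics and Data Analysis* 105, 11–23.
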